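# Unweighted Regression Adjustment Can Destroy Time-uniform Coverage under Risk-inclusive Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanrar, Li, Ghodsi and Gamalo (2025) allocate doses with a Thompson sampler that combines efficacy and safety, and monitor effect sizes with asymptotic confidence sequences. Their regression adjustment shares one slope across arms, is refitted at every look, and is made to converge by inverse propensity weights. We determine how much can be lost without the weights. For three or more arms, standard normal priors and a fixed propensity floor, we construct mis-specified trials with bounded covariates and Gaussian errors. In these trials, with high probability, the unweighted slope follows a prescribed closed curve forever, to any given accuracy and arbitrarily fast in logarithmic time. As the construction is refined, the large-burn-in miscoverage converges to an explicit Brownian crossing probability. This exceeds the nominal level unless the curve is a point. In the same limit, fixed-time Wald intervals and the weighted procedure have exactly nominal coverage. With one covariate, miscoverage can be brought arbitrarily close to one for any continuous boundary expressed in the estimated cumulative variance. In contrast, for nondegenerate two-arm trials with finite fourth moments, lowering the nominal level restores coverage. The examples are asymptotic and use rare covariate values with large mean outcomes.

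## 1 Introduction

A response-adaptive dose-ranging trial uses its data for two purposes: to choose the next participant's dose, and to decide whether the evidence justifies stopping. Both usually rely on regression models that are only approximately right. A model-assisted analysis aims to keep its error rate when those models fail and the results are inspected continuously.

Kanrar et al. (2025) combine risk-inclusive Thompson sampling (RiTS) with asymptotic confidence sequences (AsympCS) built from cross-fitted pseudo-outcomes. Their Assumption 1 requires the fitted regression to converge to some function, and they obtain convergence by inverse propensity weighting. They remark, without an example, that an unweighted fit may have no limit and that the weights matter for coverage. This raises four questions. (1) How badly can the unweighted fit fail to converge? (2) Does this affect coverage, given that every fixed regression function yields unbiased pseudo-outcomes? (3) Would it suffice for the fit to remain in a small set? (4) Could a wider boundary remove the need for convergence?

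We answer these questions for their shared-slope estimator and Gaussian priors. With at least three arms, RiTS can drive the unweighted slope approximately around any closed curve (Theorem 1). In the constructed trials, the limiting miscoverage equals that of an analyst who picks the least favorable slope on the curve at every look (Theorem 2). Every nonconstant curve inflates the error rate (Proposition 1). A wider boundary repairs the procedure for two arms, under moment conditions, but not for three or more (Theorem 3).

The cause is retroactive refitting. At each look, a new slope is applied to all earlier participants. A single look can be correctly calibrated because its slope is essentially determined long in advance. Successive looks, however, test different linear combinations of the same data.

Section 1.1 discusses earlier work. Section 2 sets out the procedure and the results, and Section 3 discusses their scope. Appendix A contains the proofs.

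### 1.1 Related Work

**Learning with a Mis-specified Model.** Nyarko (1991) showed that mis-specified Bayesian beliefs can cycle. Esponda et al. (2021) describe action frequencies by a differential inclusion and give a cycling example. For Thompson sampling, Dai et al. (2026) establish persistent belief fluctuations over finite model classes, and Han (2026) studies instability caused by tied optimal arms. Closest to our setting, Guo and Xu (2025) show numerically that clipped LinUCB can fail to converge under mis-specification, with non-normal fixed-time estimators as a consequence. Theorem 1 proves cycling for linear-Gaussian Thompson sampling and lets the curve be prescribed. The failure in Theorem 2 is of a different kind, since fixed-time normality survives.

**Time-uniform Inference.** The boundary we study goes back to Robbins and Siegmund (1970). Waudby-Smith et al. (2024) introduced AsympCS, and both they and Bibaut et al. (2022) study coverage as the burn-in grows. The AsympCS property itself concerns asymptotic equivalence of widths and does not by itself imply coverage (Ge and Liu, 2026). We therefore work with cumulative miscoverage, the criterion by which Kanrar et al. evaluate their method. Procedures that score each participant once, using only earlier data, retain a martingale structure (Kato et al., 2020; Cook et al., 2024; Saco, 2026). Our examples do not apply to them.

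**Switching Dynamics.** Our oscillator is a planar switching network in the sense of Glass and Pasternack (1978). Its analysis adapts the Lyapunov function that Gaunersdorfer and Hofbauer (1995) use for Shapley polygons. The passage from the random process to the oscillator follows the compactness method of Benaïm et al. (2005). The new steps are the embedding in RiTS, the conversion of one oscillation into an arbitrary curve, and the resulting coverage calculation.

## 2 Methods and Results

### 2.1 Framework

There are $K$ arms. The participant profiles $(X_i,\{R_i(a),S_i(a)\}_{a\le K})$ are i.i.d., with covariate $X_i\in\mathbb R^d$, efficacy $R_i(a)$ and safety $S_i(a)$. We observe $R_i=R_i(A_i)$ and $S_i=S_i(A_i)$ for the assigned arm $A_i$. The target is $\Delta=\mathbb E R(2)-\mathbb E R(1)$.

We call the law of a profile a *trial*. A trial is *Gaussian* if $X$ has finite support and nonsingular covariance and, given $X$, the potential outcomes are independent normal variables of variance one. Their means, $\mu^{(a)}(X)$ for efficacy and $\nu^{(a)}(X)$ for safety, need not be linear.

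**Allocation.** Fix $w\in(0,1)$, a floor $\delta\in(0,1/K)$, and integers $n_0\ge0$ and $M\ge1$. The first $n_0$ participants are equally randomized. Both Thompson samplers use $N(0,I)$ priors and unit working variance, as in Appendix C.3 of Kanrar et al. Write $\tilde x=(1,x)$ and $U_i=wR_i+(1-w)S_i$, and set

$$
\Omega_{a,n}=I+\sum_{i\le n,\,A_i=a}\tilde X_i\tilde X_i^T,\qquad 
\omega_{a,n}=\Omega_{a,n}^{-1}\sum_{i\le n,\,A_i=a}\tilde X_iU_i. \tag{1}
$$

The combined efficacy and safety draw for arm $a$ has law $N(\omega_{a,n},\{w^2+(1-w)^2\}\Omega_{a,n}^{-1})$. Each of $M$ independent rounds of draws votes for the arm with the largest drawn value at $x$. A fixed clipping map turns the vote shares into propensities $q_{n+1}(a,x)$. Kanrar et al. leave this map unspecified, and we assume:

**(A1) Clipping.** Every arm receives probability at least $\delta$, and an arm without votes receives exactly $\delta$.

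Mixing with the uniform distribution satisfies (A1), as does Euclidean projection onto the clipped simplex. The history $\mathcal H_n$ contains the first $n$ observations and all draws up to those for participant $n+1$. Responses are immediate, and enrollment continues indefinitely.

**Evaluation.** Let $\mathcal I$ be the odd or the even indices. For a fixed $\lambda>0$, the fit on this fold minimizes

$$
\sum_{i\in\mathcal I,\,i\le n}\iota_i\,(R_i-\beta_{A_i,0}-X_i^T\beta)^2+\lambda\|\beta\|^2 \tag{2}
$$

over $\theta=(\beta_{1,0},\dots,\beta_{K,0},\beta)$. An undetermined intercept is set to zero. The *weighted fit* of Kanrar et al. has $\iota_i=1/q_i(A_i,X_i)$, and the *unweighted fit* has $\iota_i=1$. In both cases the pseudo-contrasts use the true propensities:

$$
f_i(\theta)=\beta_{2,0}-\beta_{1,0}+\xi_i(R_i-\beta_{A_i,0}-X_i^T\beta),\qquad 
\xi_i=\frac{\mathbb I\{A_i=2\}}{q_i(2,X_i)}-\frac{\mathbb I\{A_i=1\}}{q_i(1,X_i)}. \tag{3}
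$$

At time $n$, each fold is scored with the current fit from the other fold. Let $\hat\Delta_n$ be the mean score and $\hat\sigma_n^2$ the average of the two sample variances. For a continuous boundary $b:[0,\infty)\to(0,\infty)$, define

$$
\mathcal C_n=\hat\Delta_n\pm\frac{b(n\rho_m^2\hat\sigma_n^2)}{n\rho_m},\qquad 
\mathrm{CM}_m=\mathbb P(\exists\, n\ge m:\Delta\notin\mathcal C_n). \tag{4}
$$

Here $m$ is the burn-in. The intervals of Kanrar et al. correspond to

$$b_\alpha(t)=\sqrt{(1+t)\log\{(1+t)/\alpha^2\}},\qquad \alpha\in(0,1).$$

**(A2) Tuning.** The parameter $\rho_m>0$ is $\mathcal H_m$-measurable, and $m\rho_m^2\to0$ in probability.

Their choice $\rho_m^2\propto1/(\hat\sigma_m m\log m)$ satisfies (A2) whenever $\liminf\hat\sigma_m>0$ almost surely. This holds for both fits in every Gaussian trial (Lemma 4), and in the setting of Theorem 3(b). We assume (A1) and (A2) throughout.

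### 2.2 Trial Optimization: RiTS Can Trace Any Curve

**Theorem 1.** *Fix $K\ge3$, $d\ge1$ and the design constants. Let $\gamma:\mathbb R\to\mathbb R^d$ be continuous with period one, and let $0<\varepsilon\le1/2$. There are a Gaussian trial, a number $p\in(0,\varepsilon)$, an integer $n_*$ and $\mathcal H_n$-measurable phases $\varphi_n$ with the following properties.*

*(a) $\mu^{(1)}=\mu^{(2)}=0$ and $X\in[-3,3]^d$. The law of $X$ is within total variation $\varepsilon$ of the uniform law on $\{-1,1\}^d$.*

*(b) With probability at least $1-\varepsilon$, for all $n\ge n_*$ and on both folds, the unweighted slope satisfies*

$$
\big\|\hat\beta_{n'}-\gamma\big(\varphi_n+p^{-1}\log(n'/n)\big)\big\|\le\varepsilon
\qquad\text{for } n\le n'\le n/\varepsilon. \tag{5}
$$

*On the same event and for the same $n$, the fitted intercepts of Arms 1 and 2 are at most $\varepsilon$ in absolute value, and $q_n(1,x)=q_n(2,x)=\delta$ on $\{-1,1\}^d$.*

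The slope thus completes a circuit each time the sample grows by the factor $e^p$. If $\gamma$ is nonconstant and $\varepsilon$ is small, Assumption 1 of Kanrar et al. fails on this event.

### 2.3 Trial Evaluation: The Exact Loss of Coverage

In a Gaussian trial, the limit points of the unweighted slope always form a nonempty compact connected set (Lemma 4). Conversely, let $B\subset\mathbb R^d$ be any such set. For each $k\ge2$, a closed polygonal walk through a fine net of $B$ gives a curve $\gamma_k$ within Hausdorff distance $1/k$ of $B$. Let $P_k$ be the trial of Theorem 1 for $\gamma_k$ and $\varepsilon=1/k$.

Let $W=(W_0,\dots,W_d)$ be standard Brownian motion, put $v(\beta)=(1,-\beta)$, and define

$$
\Gamma_b(B)=\mathbb P\Big(\exists\,t>0,\ \exists\,\beta\in B:\ |v(\beta)^TW(t)|>b\big(\|v(\beta)\|^2t\big)\Big). \tag{6}
$$

We abbreviate $\Gamma_{b_\alpha}$ to $\Gamma_\alpha$.

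**Theorem 2.** *The trials $P_k$ have the following properties.*

*(a) For the unweighted fit and every boundary $b$,*
$$\liminf_{k\to\infty}\ \liminf_{m\to\infty}\mathrm{CM}_m\ge\Gamma_b(B).$$

*(b) For the unweighted fit and $b=b_\alpha$, this is exact:*
$$\limsup_{k\to\infty}\ \limsup_{m\to\infty}\mathrm{CM}_m\le\Gamma_\alpha(B).$$
*The same upper bound holds for any other fitting rule with the following property, for some $\varepsilon_k\to0$. With $P_k$-probability at least $1-\varepsilon_k$, at every sufficiently large $n$, its two slopes are within $\varepsilon_k$ of a common point of $B$ and its intercepts for Arms 1 and 2 are within $\varepsilon_k$ of zero.*

*(c) For the weighted fit and $b=b_\alpha$, both iterated limits equal $\alpha$.*

*(d) For the unweighted fit, with $\Phi$ the standard normal distribution function,*
$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \sup_x\big|P_k\{\sqrt n(\hat\Delta_n-\Delta)/\hat\sigma_n\le x\}-\Phi(x)\big|=0.$$

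By (a) and (b), the unweighted fit does as much damage as a rule that deliberately searches $B$ for a significant result. The next proposition measures that damage.

**Proposition 1.** *Let $B$ be nonempty, compact and connected.*

*(a) If $B$ is a point, then $\Gamma_\alpha(B)=\alpha$. Otherwise $\Gamma_\alpha(B)>\alpha$, and $\Gamma_\alpha(B)/\alpha\to\infty$ as $\alpha\to0$.*

*(b) For the segment $B_\ell=\{se_1:0\le s\le\ell\}$ and every boundary $b$, $\Gamma_b(B_\ell)\to1$ as $\ell\to\infty$.*

*(c) Let $B$ be the ball of radius $r_d$ about the origin, and let $d\to\infty$. Then $\Gamma_\alpha(B)\to\alpha$ if $r_d\sqrt d\to0$, and $\Gamma_\alpha(B)\to1$ if $r_d\sqrt d\to\infty$.*

Confinement to a small ball is therefore no substitute for convergence. With many covariates, even a ball of vanishing radius permits miscoverage near one.

### 2.4 Validity after Recalibration

Define the population criterion

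$$Q(\theta)=\sum_{a}\mathbb E\{R(a)-\beta_{a,0}-X^T\beta\}^2.$$

Call a trial *regular* if $X$ and all potential outcomes have finite fourth moments, $X$ has nonsingular covariance, and $\min Q>0$. Every Gaussian trial is regular.

**Theorem 3.** *Consider the unweighted fit, with any $d\ge1$.*

*(a) Let $K\ge3$. For every continuous positive boundary $b$ and every $\varepsilon>0$, some Gaussian trial has $\liminf_m\mathrm{CM}_m\ge1-\varepsilon$.*

*(b) Let $K=2$ and $b=b_\alpha$. There is a constant $C(d,\delta)$ such that every regular trial has $\limsup_m\mathrm{CM}_m\le C(d,\delta)/\log(1/\alpha)$.*

Hence, for intervals of the form (4), a single boundary can guarantee a prescribed limiting coverage in $(0,1)$ over all regular trials if and only if $K=2$.

## 3 Discussion

These results confirm the warning of Kanrar et al. and identify its worst case. Removing the weights from (2) can move the miscoverage from approximately $\alpha$ to approximately one, while each late look remains approximately calibrated. The construction uses two features of their design. The separate safety endpoint lets efficacy vary without disturbing the allocation. The shared slope carries that variation from a third arm into the comparison of two arms whose efficacy model is correct.

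The scope is limited in three ways. First, the examples use rare covariate values with very large means and require very large samples, so they do not estimate error rates in a trial of a few hundred participants. Second, $\Gamma_\alpha(B)$ is the exact value along the constructed trials, and is not claimed as an upper bound for all trials. Third, we do not claim that the rate in Theorem 3(b) is sharp. The worst cases for two arms and for arm-specific slopes remain open.

## A Technical Results

### A.1 Additional Details

We use three standard facts about a martingale $Z_n$ with $Z_0=0$.

**(F1)** Suppose the increments have second moments at most $V$. For $\vartheta\in\{3/4,1\}$, Doob's inequality on dyadic blocks gives
$$\mathbb P(\exists\, n\ge n':|Z_n|>xn^\vartheta)\le CVx^{-2}(n')^{1-2\vartheta}.$$
In particular, $Z_n/n\to0$ almost surely.

**(F2)** If the conditional second and fourth moments of the increments are at most $V$ and $V_4$, then $\mathbb E\max_{i\le n}Z_i^4\le C(V^2n^2+V_4n)$ (Hall and Heyde, 1980, Theorem 2.11).

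**(F3)** Consider a vector martingale difference array, summed up to stopping times that increase with $t$. Suppose that, for each $t$, the summed conditional covariances converge in probability to $tI$ and the conditional Lindeberg condition holds. Then the partial-sum process converges weakly to standard Brownian motion (Jacod and Shiryaev, 2003, Theorem VIII.3.33).

**The oscillator.** For $0<\kappa\le1/4$ and $0<r\le\kappa/100$, consider

$$
\dot y=Lg-y,\qquad L=\begin{pmatrix}r&-1\\1&r\end{pmatrix}, \tag{7}
$$

where $g_j\in[-\kappa,1-\kappa]$, and $g_j=\mathbb I\{y_j>0\}-\kappa$ whenever $y_j\ne0$. Solutions are absolutely continuous, with measurable $g$. Define

$$H(y)=\max_{g\in[-\kappa,1-\kappa]^2}g^Ty\ \ge\ \kappa\|y\|.$$

The oscillator drives a *readout*

$$
\dot\beta=F_0+\sum_{j=1}^Jc_jz_jh_j-\beta, \tag{8}
$$

where $h_j\in[0,1]$, and $h_j=\mathbb I\{y_1>s_j\}$ whenever $y_1\ne s_j$. The constants satisfy $F_0\in\mathbb R^d$, $c_j\in\mathbb R$ and $s_j\ne0$. Each $z_j$ belongs to the basis $\{2e_1,2e_1+e_2,\dots,2e_1+e_d\}$, and the pairs $(s_j,z_j)$ are distinct.

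An *$\eta$-solution* relaxes this system in two ways. The integrated forms of (7) and (8) need hold only up to error $\eta$ on each interval of length at most one. The values of $g_j$ and $h_j$ are prescribed only when $|y_j|>\eta$ and $|y_1-s_j|>\eta$, respectively.

### A.2 Some Useful Lemmas

The proofs are in Section A.6.

**Lemma 1 (Periodic orbit).** *A solution of (7) started away from the origin never reaches it, and satisfies $\dot H\ge2r\kappa^2-H$ almost everywhere. Up to time shifts, exactly one bounded solution on the whole real line avoids the origin. It has a period $p\le40r/\kappa$, and each ray from the origin meets its orbit once. It can be written $y^*(t/p)$, where $y_1^*$ strictly increases on $[0,\varphi_*]$, strictly decreases on $[\varphi_*,1]$, and $1-\varphi_*\le2\kappa$.*

For $y\ne0$, let $\phi(y)\in\mathbb R/\mathbb Z$ be the phase at which $y^*$ meets the ray through $y$. This function is continuous. Set $\phi(0)=0$. Let $\beta^*(t/p)$ be the unique bounded solution of (8) on the real line driven by $y^*(t/p)$. It is periodic.

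**Lemma 2 (Arbitrary readout).** *Given $\gamma$ and $\varepsilon$, the constants in (7) and (8) can be chosen so that $p<\varepsilon$ and $\|\beta^*-\gamma\|_\infty\le\varepsilon/2$.*

**Lemma 3 (Tracking).** *Given these constants and $C_0<\infty$, there is $\eta>0$ with the following property. Every $\eta$-solution on $[t_0,\infty)$ that is bounded by $C_0$ and has $H(y(t_0))\ge r\kappa^2$ satisfies*
$$\|\beta(t+t')-\beta^*(\phi(y(t))+t'/p)\|\le\varepsilon/4$$
*for all $t\ge t_0+1/\eta$ and $0\le t'\le\log(1/\varepsilon)$.*

**Lemma 4 (The two fits).** *In a regular trial, let $\bar\theta$ minimize $Q$. Almost surely, on each fold, the weighted fit converges to $\bar\theta$ and the unweighted fit satisfies $\limsup Q(\hat\theta_n)\le Q(\bar\theta)/\delta$. The limit set of the unweighted slope is nonempty, compact and connected. In a Gaussian trial, $\liminf\hat\sigma_n^2\ge1$ for either fit.*

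**Lemma 5 (Boundary crossings).** *Let $Z_n$ be as in (F2), let $N>0$ be $\mathcal H_m$-measurable, and let $c>0$ and $j_0\ge0$. Given $\mathcal H_m$, the probability that*
$$|Z_n-Z_m|\ge c\sqrt N\,b_\alpha(n/N)\quad\text{for some } n\ge m \text{ with } 1+n/N\ge2^{j_0}$$
*is at most $Cc^{-4}(V^2+V_4/N)\sum_{j\ge j_0}\{\log(2^j/\alpha^2)\}^{-2}$.*

### A.3 Proof of Theorem 1

Fix the constants supplied by Lemma 2. Let $\pi>0$ be small, and put

$$\Lambda=\log(1/\pi),\qquad D=1-K\delta,\qquad q_3^\circ=\delta+D,\qquad q_a^\circ=\delta\quad(a\ne3).$$

Asymptotic notation in this proof refers to $\pi\to0$ and is uniform in $n$.

**Step 1: The trial.** Give mass $\pi$ to each of $J+2$ *rare points*. These are the switch points $x^1=2e_1$ and $x^2=-2e_1$, and the readout points $\check x^j=z_j-(s_j/\Lambda)e_1$. Spread the remaining mass uniformly over the *common points* $\{-1,1\}^d$.

The mean utility of arm $a$ is

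$$\upsilon^{(a)}(x)=\tilde x^T\omega_a^\circ+\frac{q_a^\circ}{D\pi}\sum_{j=1}^2\zeta_{aj}\mathbb I\{x=x^j\},$$

with the following ingredients.

| Arm $a$ | $\tilde x^T\omega_a^\circ$ | $\zeta_{a1}$ | $\zeta_{a2}$ |
|---|---|---|---|
| 1 | $\Lambda(x_1-2)+u_1$ | $1/3+r/5$ | $0$ |
| 2 | $-\Lambda(x_1+2)+u_2$ | $0$ | $-1/3+r/5$ |
| 3 | $0$ | $-1/3$ | $1/3$ |
| $\ge4$ | $-\Lambda$ | $0$ | $0$ |

The offsets are

$$u_1=\kappa(1-r)-\tfrac83-(\tfrac{13}3+r)\tfrac\delta D,\qquad u_2=\tfrac83-\kappa(1+r)+(\tfrac{13}3-r)\tfrac\delta D,$$

so $|u_1|,|u_2|>2$. Set $\mu^{(a)}=0$ for $a\ne3$, and

$$\mu^{(3)}(x)=x^T\beta^\circ-\frac1{D\pi}\sum_jc_j\mathbb I\{x=\check x^j\},\qquad \beta^\circ=\frac{F_0}{q_3^\circ}+\frac1D\sum_jc_jz_j.$$

Finally, let $\nu^{(a)}=(\upsilon^{(a)}-w\mu^{(a)})/(1-w)$. Part (a) holds for small $\pi$.

Among the first $n$ participants, let $N_{aj}$ count those at $x^j$ who receive arm $a$. Let $\check N_j^{\mathcal I}$ count those in fold $\mathcal I$ at $\check x^j$ who receive Arm 3. Define

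$$
\begin{aligned}
Y_{1,n}&=u_1\pi n+D^{-1}\{(\tfrac53+r)N_{11}+\tfrac53N_{31}+N_{32}\},\\
Y_{2,n}&=u_2\pi n+D^{-1}\{(-\tfrac53+r)N_{22}-\tfrac53N_{32}-N_{31}\},\\
y_n&=\frac{Y_n}{\pi n},\qquad 
\beta_n^{\mathcal I}=q_3^\circ\beta^\circ-\frac2{D\pi n}\sum_jc_jz_j\check N_j^{\mathcal I}.
\end{aligned}
$$

**Step 2: Reduction to these counts.** Put $n_1=\lceil\pi^{-1/2}\rceil$ and $n_2=\lceil\pi^{-3/4}\rceil$. Let $\mathcal E$ be the event on which the following hold.

1. For every $n$, at most $\sqrt\Lambda\,\pi n$ of the first $n$ covariates are rare.
2. For $n\ge n_1$ and each fold and arm, the count at each common point is within $n^{3/4}$ of its compensator. The corresponding sums of $\tilde X_i$ times the efficacy errors, and times the safety errors, have norm at most $n^{3/4}$.
3. For $n\ge n_1$, the standard normal vectors generating the draws for participant $n+1$ have norm at most $n^{1/8}$.

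Item 1 fails with probability at most $(J+2)/\sqrt\Lambda$, by the maximal inequality for the reverse martingale of sample means. Item 2 is covered by (F1), and item 3 by Gaussian tails. Thus $\mathbb P(\mathcal E)\to1$.

On $\mathcal E$, for $n\ge n_1$, the floor gives $\Omega_{a,n}\succeq(\delta n/2)I$, and (1) gives

$$
\omega_{a,n}=\omega_a^\circ+\Omega_{a,n}^{-1}\Big\{\frac{q_a^\circ}{D\pi}\sum_{j=1}^2\zeta_{aj}N_{aj}\tilde x^j-\omega_a^\circ+O(n^{3/4})\Big\}. \tag{9}
$$

Every draw is within $O(n^{-3/8})$ of $\omega_{a,n}$, and hence within $O(\sqrt\Lambda)$ of $\omega_a^\circ$. A gap of order $\Lambda$ between affine parts therefore cannot be reversed. So Arm 3 receives all votes at common points. Only Arms $j$ and 3 receive votes at $x^j$, and only Arms 1 and 3 receive votes at readout points.

By (A1), the propensities at common points equal $q_a^\circ$. Consequently $\Omega_{a,n}/n=q_a^\circ I+O(\pi^{1/8})$ for $n\ge n_2$. Substitute this into (9), using $\|\tilde x^j\|^2=5$ and $(\tilde x^1)^T\tilde x^2=-3$. In every round of draws,

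$$
\begin{aligned}
\text{Arm }j\text{ minus Arm 3 at }x^j&=y_{j,n}+O(\Lambda^{-1/2}),\\
\text{Arm 1 minus Arm 3 at }\check x^j&=y_{1,n}-s_j+O(\Lambda^{-1/2}).
\end{aligned} \tag{10}
$$

Define

$$g_{j,i}=\frac{q_i(j,x^j)-\delta}{D}-\kappa,\qquad h_{j,i}=\frac{q_i(1,\check x^j)-\delta}{D}.$$

On $\mathcal E$, for $i>n_2$, these lie in $[-\kappa,1-\kappa]$ and $[0,1]$. The two competing arms at a rare point have total propensity $D+2\delta$. Direct substitution, with the stated $u_1$, $u_2$ and $\beta^\circ$, gives

$$
\begin{aligned}
\mathbb E(Y_i-Y_{i-1}\mid\mathcal H_{i-1})&=\pi Lg_i,\\
q_3^\circ\beta^\circ-D^{-1}\sum_jc_jz_jq_i(3,\check x^j)&=F_0+\sum_jc_jz_jh_{j,i}.
\end{aligned} \tag{11}
$$

Now consider the unweighted fit on a fold, for $n\ge n_2$. The arm-wise means satisfy $\bar X_a=O(\pi^{1/8})$, $\bar R_3=O(\sqrt\Lambda)$, and $\bar R_a=O(\pi^{1/8})$ for $a\ne3$. The pooled within-arm covariance of $X$ is $I+O(\pi^{1/8})$. The fold average of $X_iR_i$ is $\beta_n^{\mathcal I}+O(\Lambda^{-1/2})$, and $\beta_n^{\mathcal I}=O(\sqrt\Lambda)$. The normal equations therefore yield

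$$
\hat\beta_n=\beta_n^{\mathcal I}+o(1),\qquad \hat\beta_{1,0}=o(1),\qquad \hat\beta_{2,0}=o(1). \tag{12}
$$

**Step 3: Escape from the origin.** Fix $T\ge1$ and let $n_T=\lceil T/\pi\rceil$. Put $g^*_{j,i}=\mathbb I\{Y_{j,i-1}>0\}-\kappa$. Since $H(Y_{i-1})=g_i^{*T}Y_{i-1}$ and $H(Y_i)\ge g_i^{*T}Y_i$,

$$H(Y_{n_T})\ge\sum_{i\le n_T}g_i^{*T}(Y_i-Y_{i-1}).$$

On every history, the summands have conditional means and variances of order $O(\pi)$. The martingale part of the sum thus has variance $O(T)$.

On $\mathcal E$, for $n_2<i\le n_T$, (10) shows that $g_i=g_i^*$ unless $|Y_{j,i-1}|\le CT\Lambda^{-1/2}$ for some $j$. Between arrivals at switch points, $Y_j$ moves by exactly $u_j\pi$ per step. Each such stretch therefore contains $O(1+T\Lambda^{-1/2}/\pi)$ exceptional steps. The expected number of stretches is $O(T)$. Including the first $n_2$ steps, there are $o_P(1/\pi)$ exceptions for fixed $T$.

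At every other step, (11) gives conditional mean $\pi g_i^TLg_i=\pi r\|g_i\|^2\ge2\pi r\kappa^2$. By Chebyshev's inequality,

$$
\mathbb P\{H(y_{n_T})\ge r\kappa^2\}\ge1-C/T-o(1), \tag{13}
$$

where $C$ does not depend on $T$.

**Step 4: Tracking.** The martingale parts of $\pi n\,y_n$ and $\pi n\,\beta_n^{\mathcal I}$ have increments of variance $O(\pi)$. Let $\eta'\in(0,1)$. By (F1), outside an event of probability $C/(\eta'^2T)$, they are bounded by $\eta'\pi n$ for all $n\ge n_T$.

Up to error $O(\eta'+1/n)$, the pair $(y_n,\beta_n^{\mathcal I})$ is then a running average of uniformly bounded vectors. In particular, it is bounded by a constant $C_0$ that does not depend on $\eta'$, $T$ or $\pi$. By (11), on $\mathcal E$ and for $i>n_2$, the $i$th vector is

$$\Big(Lg_i,\ F_0+\sum_jc_jz_jh_{j,i'}\Big),\qquad i'\in\{i,i+1\}\cap\mathcal I.$$

A running average $\bar x_n$ obeys $\bar x_n-\bar x_{n-1}=(x_n-\bar x_{n-1})/n$. This is the Euler scheme for (7) and (8) in the time $t=\log n$. The switching conditions follow from (10) and the bound $\|y_{n+1}-y_n\|=O(1/T)$.

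Take $\eta$ from Lemma 3. Choose $\eta'$ small, then $T$ large, then $\pi$ small. With probability at least $1-\varepsilon$, the event $\mathcal E$ and the event in (13) occur, and for both folds the step interpolation of $(y_n,\beta_n^{\mathcal I})$ is an $\eta$-solution on $[\log n_T,\infty)$.

Set $\varphi_n=\phi(y_n)$ and $n_*=\lceil n_Te^{1/\eta}\rceil$. Lemmas 2 and 3 and (12) give (5). The remaining claims in (b) were established in Step 2. ∎

### A.4 Proof of Theorem 2

It suffices to prove the limits in (a)–(c) along every sequence $m=m_k$ that grows sufficiently fast. We may therefore assume that $n_*/m\to0$ and that $m\rho_m^2\to0$ in $P_k$-probability. We may also assume that $\gamma_k$ varies by $o(1)$ on intervals of length $1/(pm)$. All limits below are as $k\to\infty$.

**Step 1: Brownian approximation.** Define

$$\psi_i=\sqrt{\delta/2}\;\xi_i(R_i,X_i),\qquad \chi_{a,i}=1-\frac{\mathbb I\{A_i=a\}}{q_i(a,X_i)}\quad(a=1,2).$$

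These are martingale differences. Their conditional fourth moments are bounded uniformly in $k$, because $\xi_i$ vanishes outside Arms 1 and 2. Here $\Delta=0$, and (3) becomes

$$
f_i(\theta)=\sqrt{2/\delta}\;v(\beta)^T\psi_i+\beta_{2,0}\chi_{2,i}-\beta_{1,0}\chi_{1,i}. \tag{14}
$$

On the event in Theorem 1(b), the conditional covariance of $\psi_i$ is $I+O(1/k)$ for $i\ge n_*$.

Put $N=\delta/(2\rho_m^2)$ and $W^k(t)=N^{-1/2}\sum_{i\le Nt}\psi_i$. The first $m$ terms are negligible, since $m/N\to0$ in probability. The remaining terms form a martingale difference array, since $N$ is $\mathcal H_m$-measurable. The fourth-moment bound gives the Lindeberg condition, so $W^k\Rightarrow W$ by (F3).

Let $v_n=v(\hat\beta_n)$, using either fold. The slopes are bounded and agree up to $o(1)$, and the intercepts in (14) are $o(1)$. Apply (F1) within each fold to $\psi_i$, $\chi_{a,i}$ and their centered products. This gives

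$$
\sup_{n\ge m}\big|\hat\sigma_n^2-(2/\delta)\|v_n\|^2\big|=o_P(1). \tag{15}
$$

For fixed $T$, Doob's inequality bounds the fold-wise partial sums of $\psi_i$ and $\chi_{a,i}$ by $O_P(\sqrt N)$ up to time $TN$. Hence, uniformly over $m\le n\le TN$,

$$
\frac{\rho_m n|\hat\Delta_n|}{b(n\rho_m^2\hat\sigma_n^2)}
=\frac{|v_n^TW^k(n/N)|}{b(\|v_n\|^2n/N)}+o_P(1). \tag{16}
$$

**Step 2: The slope explores all of $B$.** Define the continuous seminorm

$$\mathcal S_T(W)=\sup_{t\le T,\ \beta\in B}\frac{|v(\beta)^TW(t)|}{b(\|v(\beta)\|^2t)}.$$

The slope stays within $o(1)$ of $B$, so the maximum of (16) is at most $\mathcal S_T(W^k)+o_P(1)$.

Conversely, by (5), every window $[n,ne^{1/k}]$ with $n\ge m$ contains slopes within $o(1)$ of every point of $B$. Below time $TN$, these windows have length $o(N)$, and $W^k$ is asymptotically equicontinuous. Times $t\le m/N$ contribute only $o_P(1)$ to $\mathcal S_T(W^k)$. The maximum of (16) therefore equals $\mathcal S_T(W^k)+o_P(1)$, and converges in law to $\mathcal S_T(W)$.

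It follows that $\liminf\mathrm{CM}_m\ge\mathbb P\{\mathcal S_T(W)>1\}$. Letting $T\to\infty$ proves (a).

**Step 3: The upper bound.** The function $x\mapsto\mathbb P\{\mathcal S_T(W)\le x\}$ is positive on $(0,\infty)$. It is log-concave because Gaussian measures are log-concave (Borell, 1974). It is therefore continuous at one, and the probability of a miss by time $TN$ tends to a value at most $\Gamma_\alpha(B)$.

By (15), with probability tending to one, $n\rho_m^2\hat\sigma_n^2\ge n/(2N)$ for all $n\ge m$. Since $b_\alpha$ is increasing, a miss at time $n$ forces one of the finitely many fold-wise coordinate martingales in (14) to exceed $c\sqrt{2N}\,b_\alpha(n/(2N))$ in absolute value. Here $c>0$ does not depend on $k$. The values of these martingales at time $m$ are $o_P(\sqrt N)$. By Lemma 5, the limiting probability of a miss after time $TN$ tends to zero as $T\to\infty$.

This upper bound used only the properties of the fit listed in (b). For another rule with those properties, take $m_k$ large enough that they hold from $m_k$ onward with probability tending to one. This proves (b).

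**Step 4: The weighted fit.** By Lemma 4, under $P_k$ both weighted fits converge to a deterministic limit with some slope $\bar\beta_k$. Its intercepts for Arms 1 and 2 equal $-\mathbb E(X)^T\bar\beta_k=O(\|\bar\beta_k\|/k)$.

Divide all scores by $\|v(\bar\beta_k)\|$ and multiply $\rho_m$ by the same number. This preserves the miscoverage event, and it preserves (A2) for each $k$. Every subsequence has a further subsequence along which $v(\bar\beta_k)/\|v(\bar\beta_k)\|$ tends to a unit vector $v$. For sufficiently large $m_k$, Steps 1–3 apply with this single vector in place of $\{v(\beta):\beta\in B\}$. The limit is $\mathbb P\{\exists t:|v^TW(t)|>b_\alpha(t)\}$, which equals $\alpha$ by the first paragraph of Section A.5. This proves (c).

**Step 5: A fixed look.** Let $n=n_k\ge kn_*$ and $l=\lceil n/k\rceil$. By (5), with probability tending to one, both slopes at time $n$ are within $1/k$ of

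$$\beta'=\gamma_k\{\varphi_l+p^{-1}\log(n/l)\}.$$

This vector is bounded and $\mathcal H_l$-measurable. The first $l$ observations contribute $O_P(k^{-1/2})$ after division by $\sqrt n$. By (14) and the argument for (15),

$$\frac{\sqrt n\,\hat\Delta_n}{\hat\sigma_n}=\frac1{\sqrt n}\sum_{l<i\le n}\frac{v(\beta')^T\psi_i}{\|v(\beta')\|}+o_P(1).$$

The right side converges to $N(0,1)$ by (F3). This holds for every such sequence $n_k$, which proves (d). ∎

### A.5 Proofs of Proposition 1 and Theorem 3

**Proposition 1(a).** For $v\ne0$, let

$$E_t(v)=(1+\|v\|^2t)^{-1/2}\exp\frac{\{v^TW(t)\}^2}{2(1+\|v\|^2t)}.$$

This is the likelihood ratio of the law $\mathbb Q_v$ under which $W$ has drift $Zv$, with $Z$ an independent standard normal variable. Under $\mathbb P$ it is a continuous martingale that starts at one and tends to zero. It therefore reaches $1/\alpha$ with probability $\alpha$, and exceeds $1/\alpha$ with the same probability. Exceeding $1/\alpha$ is exactly the crossing in (6), which settles the case of a point.

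If $\beta\ne\beta'$, the vectors $v(\beta)$ and $v(\beta')$ are not parallel. Given the whole process $v(\beta)^TW$, the variable $v(\beta')^TW(1)$ is a nondegenerate normal. With positive probability, $\beta'$ crosses although $\beta$ never does. Hence $\Gamma_\alpha(B)>\alpha$.

A connected set with two points is infinite. Choose any finite number $J'$ of its points, with vectors $v_j$, and let $\tau_j$ be the time at which $E_t(v_j)$ reaches $1/\alpha$. Changing measure at $\tau_j$ gives

$$\Gamma_\alpha(B)\ge\sum_j\mathbb P\big(\tau_j<\min_{l\ne j}\tau_l\big)=\alpha\sum_j\mathbb Q_{v_j}\big(\tau_j<\min_{l\ne j}\tau_l\big).$$

Under $\mathbb Q_{v_j}$, almost surely,

$$t^{-1}\log E_t(v_l)\to\frac{Z^2(v_l^Tv_j)^2}{2\|v_l\|^2}.$$

By Cauchy–Schwarz, this limit is uniquely largest at $l=j$. Each probability in the last sum thus tends to one as $\alpha\to0$. So $\liminf\Gamma_\alpha(B)/\alpha\ge J'$ for every $J'$.

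**Proposition 1(b).** For $(1+\ell^2)^{-1}\le t\le1$, choose $s=\sqrt{1/t-1}$. Then $\|v(se_1)\|^2t=1$, so a crossing occurs if

$$\big|W_0(t)-\sqrt{1/t-1}\;W_1(t)\big|>b(1).$$

The left side is almost surely unbounded as $t\downarrow0$, by the law of the iterated logarithm.

**Proposition 1(c).** Write $W'=(W_1,\dots,W_d)$. If $r_d\sqrt d\to\infty$, then $\min(r_d,1)\|W'(1)\|\to\infty$ in probability. The boundary at $t=1$ is at most $b_\alpha(2)$ for $\|\beta\|\le1$, so a crossing occurs with probability tending to one.

For the other direction, any crossing implies $|W_0(t)|+r_d\|W'(t)\|>b_\alpha(t)$ for some $t$. Doob's inequality on dyadic blocks gives

$$\mathbb E\sup_t\{W_1(t)/b_\alpha(t)\}^4\le C\sum_{j\ge0}\{\log(2^j/\alpha^2)\}^{-2}<\infty.$$

Hence $\sup_tr_d\|W'(t)\|/b_\alpha(t)=O_P(r_d\sqrt d)$. The supremum of $|W_0(t)|/b_\alpha(t)$ is attained, because the ratio tends to zero, and it is at least one with probability $\alpha$. If $r_d\sqrt d\to0$, then $\limsup\Gamma_\alpha(B)\le\alpha$. Part (a) gives the reverse inequality. ∎

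**Theorem 3(a).** Apply Theorem 2(a) to $B_\ell$ and use Proposition 1(b), taking first $\ell$ and then $k$ large.

**Theorem 3(b).** Put $\sigma_*^2=Q(\bar\theta)>0$. We first show that $\liminf\hat\sigma_n^2\ge\sigma_*^2$ almost surely.

By (F1) and the floor, the smallest eigenvalue of $\Omega_{a,n}$ grows linearly, and $\omega_{a,n}$ is bounded. Finite fourth moments give $\|X_n\|+|U_n|=o(n^{1/4})$. The rank-one update in (1) then gives, for $a=A_n$,

$$\tilde X_n^T\Omega_{a,n-1}^{-1}\tilde X_n\to0,\qquad \|\Omega_{a,n}^{1/2}(\omega_{a,n}-\omega_{a,n-1})\|\to0.$$

So the total variation distance between successive laws of the draws tends to zero. Successive propensities, averaged over the draws, therefore differ by $o(1)$ uniformly in $x$. By (F1), the two folds have asymptotically equal averages of $\mathbb I\{A_i=a\}(1,X_i,R_i)$.

The residuals of each arm sum to zero on the fitting fold, and the fits are bounded by Lemma 4. Thus the residuals $\hat e_i$ of each arm sum to $o(n)$ on the scored fold as well.

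On that fold, write $\operatorname{av}$ for the average, $q_i=q_i(A_i,X_i)$, and $\bar z=\operatorname{av}(\xi_i\hat e_i)=O(1)$. Since $K=2$, we have $q_i\xi_i=\pm1$ according to the arm. Therefore

$$
\operatorname{av}(\xi_i\hat e_i-\bar z)^2\ \ge\ \operatorname{av}\{q_i(\xi_i\hat e_i-\bar z)^2\}\ \ge\ \operatorname{av}(\hat e_i^2/q_i)-o(1)\ \ge\ \sigma_*^2-o(1).
$$

The last step uses the convergence of the weighted criterion to $Q$, shown in the proof of Lemma 4. This proves the claim about $\hat\sigma_n^2$.

Now choose a basis $\theta^1,\dots,\theta^{d+2}$ that is orthonormal for the quadratic form $\theta\mapsto Q(\bar\theta+\theta)-\sigma_*^2$. By (3), the $d+3$ sequences

$$\{f_i(\bar\theta)-\Delta\}/\sigma_*,\qquad f_i(\bar\theta+\theta^j)-f_i(\bar\theta)$$

are martingale differences. Their conditional variances are at most $1/\delta$, and their conditional fourth moments are bounded. Summing within folds gives $2(d+3)$ martingales $Z^l_n$. By Lemma 4, the coordinates of $\hat\theta_n-\bar\theta$ are eventually at most $\sigma_*/\sqrt\delta$ in absolute value. Hence, eventually,

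$$n|\hat\Delta_n-\Delta|\le\sigma_*\delta^{-1/2}\sum_l|Z_n^l|,\qquad \hat\sigma_n^2\ge\sigma_*^2/2.$$

Put $N=2/(\rho_m^2\sigma_*^2)$. A late miss requires $|Z_n^l|\ge c\sqrt N\,b_\alpha(n/N)$ for some $l$, where $c=\sqrt{\delta/2}/(2d+6)$. By (A2), $N\to\infty$ in probability and $Z_m^l=o_P(\sqrt N)$. Lemma 5 gives

$$\limsup_m\mathrm{CM}_m\le C'(d,\delta)\sum_{j\ge0}\{\log(2^j/\alpha^2)\}^{-2}.$$

The sum is $O(1/\log(1/\alpha))$ for $\alpha\le1/2$. For larger $\alpha$, the stated bound is trivial once $C(d,\delta)\ge1$. ∎

### A.6 Proofs of Technical Lemmas

**Lemma 1.** When $y_1=0\ne y_2$, the derivative $\dot y_1=rg_1-g_2$ is bounded away from zero and has the sign of $-y_2$. When $y_2=0\ne y_1$, the derivative $\dot y_2=g_1+rg_2$ is bounded away from zero and has the sign of $y_1$. Away from the origin, solutions therefore cross the axes transversally and are unique, with $g_j\in\{-\kappa,1-\kappa\}$ almost everywhere. Hence

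$$\dot H=g^T\dot y=r\|g\|^2-H\ge2r\kappa^2-H,$$

and the origin is never reached.

For these two values of $g_j$ we have $g_j^2=\kappa(1-\kappa)+(1-2\kappa)g_j$. Also $g=L^{-1}(\dot y+y)$. Therefore the function

$$G(y)=H(y)-r(1-2\kappa)(1,1)L^{-1}y$$

satisfies $\dot G=2r\kappa(1-\kappa)-G$. It is linear on each quadrant, and $G(y)\ge(\kappa-\sqrt2r)\|y\|\ge\kappa\|y\|/4$.

The level set $\mathcal O=\{G=2r\kappa(1-\kappa)\}$ is thus an invariant quadrilateral. It meets each ray once and lies in $\{\|y\|\le8r\}$. Along any solution avoiding the origin, $G-2r\kappa(1-\kappa)$ is a multiple of $e^{-t}$. If the solution is bounded on the whole line, it must lie on $\mathcal O$.

On $\mathcal O$ we have $|\dot y_1+g_2|\le9r$. On its lower half, $y_1$ increases at a speed between $0.91\kappa$ and $1.09\kappa$. On its upper half, $y_1$ decreases at a speed of at least $0.72$. Both halves span the same horizontal distance, which is at most $16r$. Periodicity and the two bounds follow. ∎

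**Lemma 2.** By uniform approximation, it suffices to treat continuously differentiable $\gamma$. Let $\bar\gamma$ be its mean. Since $y_1^*$ is strictly increasing on $[0,\varphi_*]$, there is a step function $F_1$, with no jump at zero, such that

$$\|F_1(y_1^*(\varphi))-\gamma'(\varphi)\|\le\kappa\qquad\text{for }0\le\varphi\le\varphi_*.$$

The remaining phases have length at most $2\kappa$, and $y_1^*$ takes the same values there. Subtract a constant from $F_1$ so that $F_1\circ y_1^*$ has mean zero. Since $\gamma'$ also has mean zero,

$$\int_0^1\|F_1(y_1^*(\varphi))-\gamma'(\varphi)\|\,d\varphi\le\varepsilon_1:=2\kappa(1+4\|\gamma'\|_\infty).$$

Let $\Psi$ be the periodic, mean-zero primitive of $F_1\circ y_1^*$. The supremum norm of a mean-zero periodic function is at most its variation over one period. Thus $\|\bar\gamma+\Psi-\gamma\|_\infty\le\varepsilon_1$.

Use $\bar\gamma+F_1(y_1)/p$ as the forcing term in (8). Expanding its jumps in the stated basis gives the required form. As a function of phase, $u=\beta^*-\bar\gamma-\Psi$ is periodic and satisfies $u'=-p(u+\Psi)$. It has mean zero, and it is an exponential average of $-\Psi$. Therefore

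$$\|u\|_\infty\le\|u'\|_\infty\le2p\|\Psi\|_\infty\le2p(2\|\gamma\|_\infty+\varepsilon_1).$$

Choose $\kappa$ to make $\varepsilon_1$ small, and then $r$ to make $p\le40r/\kappa$ small. ∎

**Lemma 3.** Take uniformly bounded $\eta$-solutions with $\eta\to0$. Their increments over a time $t'\le1$ are at most $Ct'+\eta$. A subsequence therefore converges locally uniformly to a Lipschitz function, and its controls $g,h$ converge weak-*. The integral equations pass to the limit. Wherever the limit is off a switching level, the corresponding controls eventually take the prescribed value. So the limit is an exact solution.

By Lemma 1, an exact solution with $H(y(0))\ge r\kappa^2$ has $H(y(t))\ge r\kappa^2(2-e^{-t})$. By compactness, for small $\eta$, every $\eta$-solution bounded by $C_0$ with this initial condition has $H\ge r\kappa^2/2$ on $[0,1]$ and $H(y(1))\ge r\kappa^2$. Induction gives $H\ge r\kappa^2/2$ at all later times.

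Suppose the lemma fails along a sequence $\eta\to0$. Shift each offending time $t$ to zero. A subsequence converges to a bounded exact solution on the whole line that avoids the origin. By Lemma 1 and the uniqueness of $\beta^*$, this solution is

$$t'\mapsto(y^*,\beta^*)\{\phi(y(0))+t'/p\}.$$

Locally uniform convergence and the continuity of $\phi$ contradict the assumed failure. ∎

**Lemma 4.** Let $Q_n^w$ and $Q_n^u$ be the weighted and unweighted mean squared residuals on a fold. By (F1), the coefficients of the quadratic $Q_n^w$ converge almost surely to those of the strictly convex quadratic $Q$. This proves convergence of the weighted fit.

Since $Q_n^u\le Q_n^w\le Q_n^u/\delta$, the unweighted fit satisfies

$$Q_n^w(\hat\theta_n)\le\delta^{-1}\{Q_n^u(\bar\theta)+O(1/n)\}\le\delta^{-1}Q(\bar\theta)+o(1).$$

This gives boundedness and the claimed bound on $Q(\hat\theta_n)$.

The same comparison shows that the smallest eigenvalue of the unweighted Gram matrix grows linearly. Since $\|X_n\|+|R_n|=o(n^{1/4})$, the rank-one update formula shows that successive fits differ by $o(1)$. A bounded sequence with vanishing increments has a nonempty compact connected limit set.

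Finally, $f_i(\theta)-\Delta$ is a martingale difference that is affine in $\theta$. By (F1), its sample variance differs from its average conditional variance by $o(1)$, uniformly over bounded $\theta$. In a Gaussian trial, the outcome noise alone makes each conditional variance at least one. ∎

**Lemma 5.** On the block $2^j\le1+n/N<2^{j+1}$, we have $n\le2^{j+1}N$ and $b_\alpha(n/N)^2\ge2^j\log(2^j/\alpha^2)$. Apply (F2) conditionally on $\mathcal H_m$, use Markov's inequality, and sum over $j\ge j_0$. ∎

## References

Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 328–348.

Bibaut, A., Kallus, N. and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 239–252.

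Cook, T., Mishler, A. and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. *Causal Learning and Reasoning*, 1033–1064.

Dai, X., Chen, D. and Qian, Y. (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195. arXiv:1904.08551.

Gaunersdorfer, A. and Hofbauer, J. (1995). Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 11, 279–303.

Ge, M. and Liu, Y. (2026). Time-uniform dependent central limit theory. arXiv:2610.29288.

Glass, L. and Pasternack, J. S. (1978). Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*, 6, 207–223.

Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

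Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, Q. (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kanrar, R., Li, C., Ghodsi, Z. and Gamalo, M. (2025). Risk-inclusive contextual bandits for early phase clinical trials. arXiv:2507.22344.

Kato, M., Yasui, S. and McAlinn, K. (2020). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.

Nyarko, Y. (1991). Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory*, 55, 416–427.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41, 1410–1429.

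Saco, G. (2026). Fixed-horizon self-normalized inference for adaptive experiments via martingale AIPW/DML with logged propensities. arXiv:2602.15559.

Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Annals of Statistics*, 52, 2613–2640.
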